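# The Quantum Complexity of Wasserstein Distance Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

Estimating the squared Wasserstein distance between two distributions on $[0,1]^d$ to additive error $\varepsilon$ takes about $\varepsilon^{-\max(2,d/2)}$ samples. This is a floor for the computational-statistical runtime studied by Jacobs and Phillips. We ask whether the floor moves when the samplers can be run in superposition, which gives a quadratic saving for means and for total variation distance. We show that in every fixed dimension $\varepsilon^{-\max(1,d/2)+o(1)}$ calls to quantum samplers are necessary and sufficient. The saving is therefore quadratic for $d\le2$, the cost falls from $\varepsilon^{-2}$ to $\varepsilon^{-3/2}$ for $d=3$, and there is no polynomial saving for $d\ge4$.

For $d\ge3$ the lower bound holds even for quantum communication between two entangled parties who each know one distribution exactly. It rests on an almost linear lower bound for the approximate degree of telling a large network flow from no flow. The upper bound uses an adaptive sketch that preserves the integrals of all Lipschitz convex functions at once.

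## 1 Introduction

For probability measures $P,Q$ on $[0,1]^d$, let
$$W_p^p(P,Q)=\inf_{\pi\in\Pi(P,Q)}\mathbb E_{(X,Y)\sim\pi}\|X-Y\|^p,$$
where $\Pi(P,Q)$ is the set of couplings. Jacobs and Phillips (2026) measure an estimator of $W_2^2$ by its *computational-statistical runtime* (CSR), the total time spent drawing samples and computing with them. Their Sample-Sketch-Solve method has CSR $\varepsilon^{-d-1-o(1)}$ for arbitrary distributions, and a smaller CSR under Hölder smoothness.

No improvement of the sketch or the solver can beat the sample complexity. But a sampler is often a program, and a program can be run on a quantum computer. One may also have densities, conditional samples, or tables computed in advance. We show that none of this removes the curse of dimensionality, and we determine how much quantum sampling saves.

**Definition 1.1 (Quantum sampling complexity).** A *quantum sampler* for a distribution $P$ on points of finite precision is a unitary $U_P$ with $U_P|0\rangle=\sum_x\sqrt{P(x)}\,|x\rangle|g_x\rangle$, for arbitrary unit vectors $g_x$. Let $\mathsf Q_{p,d}(\varepsilon)$ be the least number of calls to $U_P,U_Q$, their inverses and their controlled versions that suffices to estimate $W_p^p(P,Q)$ within $\varepsilon$, with probability $2/3$, for all $P,Q$ on $[0,1]^d$.

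**Theorem 1.2.** For every fixed $d\ge1$,
$$\mathsf Q_{2,d}(\varepsilon)=\varepsilon^{-\max(1,d/2)+o(1)}.$$
For fixed $d\ge3$ and $1\le p\le2$, we have $\mathsf Q_{p,d}(\varepsilon)=\varepsilon^{-d/p+o(1)}$.

The lower bound for $d\ge3$ comes from a statement that does not mention sampling.

**Theorem 1.3.** Fix $d\ge3$ and $1\le p\le2$. Suppose Alice knows $P$ and Bob knows $Q$. Any quantum protocol that estimates $W_p^p(P,Q)$ within $\varepsilon$ with probability $2/3$ communicates at least $\varepsilon^{-d/p+o(1)}$ qubits. This holds with any number of rounds and unlimited prior entanglement.

*Table 1: Calls needed for $\varepsilon$-additive estimation of $W_2^2$, up to $\varepsilon^{o(1)}$ factors.*

| Access | $d=1,2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| Classical samples | $\varepsilon^{-2}$ | $\varepsilon^{-2}$ | $\varepsilon^{-d/2}$ |
| **Quantum samplers** [Theorem 1.2] | $\varepsilon^{-1}$ | $\varepsilon^{-3/2}$ | $\varepsilon^{-d/2}$ |

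**Related Work.** The classical upper bounds in Table 1 are due to Chizat et al. (2020). For the lower bounds see Niles-Weed and Rigollet (2022) and Manole and Niles-Weed (2024). In high dimension these reduce from a testing problem for total variation distance. That distance can be estimated to constant accuracy on $N$ points with $O(\sqrt N)$ quantum calls (Bravyi et al., 2011; Montanaro, 2015), so such reductions leave room for a quadratic speedup. We know of no earlier tight quantum bound for Wasserstein distances on the cube.

Classical sketching lower bounds for multiplicative approximation of $W_1$ appear in Andoni et al. (2008, 2015). For additive error, Mai et al. (2026) derive from Gap-Hamming a bound of $\Omega(\varepsilon^{-2d/(d+4)})$ bits for protocols that certify a transport cost. That exponent is below $2$ in every dimension.

Our lower bound borrows several ideas. The graph in Lemma 2.2 is a variant of the Ruzsa–Szemerédi construction of Fischer et al. (2002). Chen et al. (2021) and Assadi and Sundaresan (2023) used such graphs to hide permutations from streaming algorithms. Bun and Thaler (2017) reached almost linear approximate degree by iterating an amplification step. Lemma 2.3 is in the spirit of the direct product theorems of Sherstov (2012), and we pass to communication by his pattern matrix method (Sherstov, 2011). Chains of atoms serve as wires in $\mathbb R^3$ in Andoni, Naor and Neiman (2018).

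Our upper bound uses random rounding to the vertices of a simplex, as in dual quantization (Pagès and Wilbertz, 2012), and partial coloring (Beck, 1981). Lemma 4.4 is closely related to the polytope approximation theorem of Arya et al. (2022).

**Contributions.** Section 2 builds networks with $n^{1+\eta}$ switches in which bounded polynomials of degree $n^{1-\eta}$ cannot tell $n$ disjoint paths from none. The main step is an encoding that enlarges a network by an absolute constant factor and multiplies the required degree by any constant we choose.

Section 3 draws nested copies of one such network in the cube and turns flow into transport cost. The wiring of a single copy may be arbitrarily intricate. It costs only one constant factor in the final accuracy, however deep the nesting is.

Section 4 gives the upper bound. It follows the Sample-Sketch-Solve outline, with the regular grid replaced by simplices learned from classical samples. Section 5 combines the two bounds.

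### 1.1 Preliminaries

Constants may depend on $d$ and $p$. The notation $\tilde O$ hides logarithmic factors.

**Tests.** A *test of degree $q$* is a multilinear real polynomial $f$ of degree at most $q$ with $|f|\le1$ on all of $\{0,1\}^m$, and hence on $[0,1]^m$. Two distributions are *$(q,\gamma)$-close* if the expectations of every such test differ by at most $\gamma$. A family of distributions $(\nu_\sigma)$, indexed by a *secret* $\sigma$, is *$K$-hiding* if there is one distribution $\nu_*$ that is $(K,K^{-2})$-close to every $\nu_\sigma$.

**Networks.** A *network* is a directed graph with a source and a sink, whose arcs are *wires* or *switches*. An input $z\in\{0,1\}^m$ says which of the $m$ switches are on. A path may use wires and switches that are on. The input is *blocked* if there is no path from source to sink. It is *$n$-open* if there are $n$ such paths, no two of which share a switch.

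## 2 Degree Bounds for Switch Networks

The goal of this section is the following.

**Theorem 2.1.** For every $\eta>0$ and all large $n$, there is a network with $m$ switches, $n\le m\le n^{1+\eta}$, and there are distributions $\mu_0$ on blocked inputs and $\mu_1$ on $n$-open inputs that are $(n^{1-\eta},n^{-2})$-close.

We first hide a constant number of bits from tests of constant degree, in a form that a small network can read.

**Lemma 2.2.** There is an absolute constant $B_0$ with the following property. For every $K$ there are an integer $D$, a $K$-hiding family $(\nu_\sigma)_{\sigma\in\{0,1\}^D}$, and a *decoder* for each $b\in\{0,1\}$. The decoder is a directed graph with $D$ entries, $D$ exits, wires, and at most $B_0D$ switches, each controlled by one bit or its negation. On every string in the support of $\nu_\sigma$, entry $i$ reaches exit $j$ if and only if $i=j$ and $\sigma_i=b$.

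Paths serving different entries are then automatically disjoint.

*Proof.* The proof has four phases. The first two define the encoding and the decoder. The last two prove hiding. Let $k$ be large in terms of $K$.

**Phase 1: the encoding.** By the Gilbert–Varshamov bound there is a set $\mathcal A\subset\{\pm1\}^k$ with $|\mathcal A|\ge2^{k/6}$ and pairwise Hamming distances at least $k/4$. Thus $\langle a,a'\rangle/k\in[-1,\frac12]$ for distinct $a,a'\in\mathcal A$.

Let $N_j$ count the $v\in\mathbb Z^k$ with $\|v\|^2\le jk$. Since $N_j\le(2\sqrt{jk}+1)^k$, some $j$ with $1\le j\le k^{3/2}$ has $N_{j+1}\le2N_j$. Put
$$V=\{v\in\mathbb Z^k:0<\|v\|^2\le jk\},\qquad W=\{w\in\mathbb Z^k:\|w\|^2\le(j+1)k\}.$$
Then $|W|\le3|V|$. Let $D=|V|/2$, and view a secret as a function $\sigma:V\to\{0,1\}$ with $\sigma(v)=\sigma(-v)$.

Let $g:\mathbb R\to[0,1]$ equal $1$ within distance $\frac1{10}$ of $3\mathbb Z$, equal $0$ at distance at least $\frac15$, and be linear in between. To sample from $\nu_\sigma$, choose $a\in\mathcal A$ uniformly, write $\vartheta(v)=\langle a,v\rangle/k$, and output the following bits.

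- *Flags.* For $c\in\{0,\frac15,\dots,\frac{14}5\}$, $v\in V$ and $w\in W$, independent bits $F_c(v)$ and $F'_c(w)$ with means $g(\vartheta(v)-c)$ and $g(\vartheta(w)-1-c)$.
- *Data.* Independent uniform bits $y(w)$ for $w\in W$.
- *Pads.* For $v\in V$, the bit $y'(v)=\sigma(v)\oplus y(v+a)$ if $v+a\in W$, and a fresh uniform bit otherwise.

Define $\nu_*$ in the same way, except that all pads are fresh uniform bits. We use three properties.

- **[P1]** For each $v\in V$, at least one of $v+a$ and $-v+a$ lies in $W$. Indeed, their squared norms average to $\|v\|^2+k$.
- **[P2]** If $v+a\in W$, then $F_c(v)=F'_c(v+a)=1$ for some $c$. Take $c$ within $\frac1{10}$ of $\vartheta(v)$ modulo $3$.
- **[P3]** If $F_c(v)=F'_c(w)=1$ and $w-v\in\mathcal A$, then $w=v+a$. The flags force $\vartheta(w)-\vartheta(v)-1$ to lie within $\frac25$ of $3\mathbb Z$, while any other difference in $\mathcal A$ puts it in $[-2,-\frac12]$.

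**Phase 2: the decoder.** Entries and exits are indexed by the pairs $\{\pm v\}$. For each $c$ and each $b'\in\{0,1\}$, take new nodes $A_v,A'_v$ for $v\in V$ and $B_w,B'_w$ for $w\in W$. Add:

- two switches in series from entry $\{\pm v\}$ to $A_v$, testing $F_c(v)=1$ and $y'(v)=b\oplus b'$;
- wires $A_v\to B_w$ and $B'_w\to A'_v$ whenever $w-v\in\mathcal A$;
- two switches in series from $B_w$ to $B'_w$, testing $F'_c(w)=1$ and $y(w)=b'$;
- a switch from $A'_v$ to exit $\{\pm v\}$, testing $F_c(v)=1$.

A path from an entry to an exit visits some $A_v,B_w,B'_w,A'_{v'}$. By [P3], $w=v+a=v'+a$. Hence $v'=v$ and $\sigma(v)=y'(v)\oplus y(w)=b$. Conversely, if $\sigma(v)=b$, then [P1] and [P2] give a path. There are $30(3|V|+2|W|)\le540D$ switches.

**Phase 3: a fixed test sees few shifts.** Let $f(y',y)$ be a test of degree $K$ in the pads and data alone. For $a\in\mathbb Z^k$, let $\Delta_a(f)$ be its expectation when the pads are formed with shift $a$, minus its expectation on uniform bits. We claim that
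$$\sum_{a\in\mathbb Z^k}\Delta_a(f)^2=O_K(1),\tag{1}$$
with a constant independent of $k$ and $\sigma$.

Use $\pm1$ variables and absorb $\sigma$ into $y'$. Then $\Delta_a=\sum_{1\le l\le K/2}\Delta_a^{(l)}$, where $\Delta_a^{(l)}=\sum_{|S|=l}\hat f(S,S+a)$. Here $\hat f(S,S')$ is the coefficient of $\prod_{v\in S}y'(v)\prod_{w\in S'}y(w)$, taken to be zero if $S'\not\subset W$.

The part of $f$ of degree exactly $l$ in each of $y'$ and $y$ is bounded by $O_K(1)$ on the solid cube, by interpolation in two scaling parameters. Let $T_l$ be the $2l$-linear form with coefficients $\hat f(\{v_1,\dots,v_l\},\{w_1,\dots,w_l\})$, and with coefficient zero when the $v_i$ or the $w_i$ repeat. By polarization, $|T_l|=O_K(1)$ on complex vectors whose entries have modulus at most $1$.

For $\xi\in(\mathbb R/\mathbb Z)^k$, write $\chi_\xi(v)=e^{2\pi i\langle\xi,v\rangle}$. Choose $\xi_1,\dots,\xi_l$ uniformly subject to having sum $\xi$. The expectation of $\prod_i\chi_{\xi_i}(w_i-v_i)$ is $\chi_\xi(a)$ if all the differences $w_i-v_i$ equal one vector $a$, and is zero otherwise. Therefore
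$$\mathbb E\,T_l(\bar\chi_{\xi_1},\dots,\bar\chi_{\xi_l};\chi_{\xi_1},\dots,\chi_{\xi_l})=l!\sum_a\Delta_a^{(l)}\chi_\xi(a).$$
The left side is $O_K(1)$ for every $\xi$, so Parseval's identity gives (1).

**Phase 4: the flags do not identify the shift.** Now let $f$ be a test of degree $K$ in all the bits. Given $a$, averaging over the flags replaces them by their means. All arguments of $g$ that occur lie in $[-3k^{3/4},3k^{3/4}]$. By Jackson's theorem, on this interval $g$ is within $\delta=K^{-4}/16$ of a $[0,1]$-valued polynomial $\tilde g$ of degree $O_K(k^{3/4})$.

Replacing $g$ by $\tilde g$ changes $f$ by at most $4K^2\delta$. To see this, let $x,x'$ be points of the solid cube with $\|x-x'\|_\infty\le\delta$. There are $u,u'$ in the cube with $(1-\delta)x+\delta u=(1-\delta)x'+\delta u'$. Apply Markov's derivative inequality on the segments from $x$ to $u$ and from $x'$ to $u'$.

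After the replacement we have a test $f_a(y',y)$ of degree $K$ for each $a$. Its coefficients are polynomials in $a$ of degree $O_K(k^{3/4})$. On $\mathcal A$, such polynomials span a space of dimension $J=2^{o(k)}$. Take an orthonormal basis $\psi_1,\dots,\psi_J$ of this space for the uniform measure on $\mathcal A$. Then $f_a=\sum_i\psi_i(a)f^{(i)}$, and each $f^{(i)}=\mathbb E_a[\psi_i(a)f_a]$ is a test of degree $K$. By Cauchy–Schwarz and (1),
$$|\mathbb E_{\nu_\sigma}f-\mathbb E_{\nu_*}f|\le8K^2\delta+\sum_{i\le J}\big|\mathbb E_a\,\psi_i(a)\Delta_a(f^{(i)})\big|\le\frac1{2K^2}+O_K\big(J|\mathcal A|^{-1/2}\big).$$
This is at most $K^{-2}$ for large $k$. ∎

Hiding is only approximate, and we will use a very large number of blocks. The next lemma shows that their errors do not add up.

**Lemma 2.3.** There is an absolute integer $C_0$ with the following property. Let $(\nu_\sigma)$ be $K$-hiding with $K\ge4$, let $s\ge1$ be an integer, and let $f$ be a test of degree $Ks$ on $N$ blocks. Then
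$$\bar f(\sigma_1,\dots,\sigma_N)=\mathbb E_{\nu_{\sigma_1}\otimes\cdots\otimes\nu_{\sigma_N}}f$$
is uniformly within $2^{-s}$ of a function that is bounded by $1$ and is a sum of terms, each depending on at most $C_0s$ secrets.

*Proof.* Let $\gamma=K^{-2}$. On polynomials of degree $K$ with the supremum norm, the functional $\nu_\sigma-\nu_*$ has norm at most $\gamma$. By Hahn–Banach it agrees there with a signed measure of total variation at most $\gamma$ and total mass zero. So we can write
$$\nu_\sigma=\nu_*+\rho_\sigma+\gamma(\zeta_\sigma^+-\zeta_\sigma^-),$$
where $\zeta_\sigma^\pm$ are probability measures and $\rho_\sigma$ annihilates all polynomials of degree at most $K$. Define
$$G(t,u,w)=\int f\;d\bigotimes_{i\le N}\Big[\nu_*+t\rho_{\sigma_i}+u(\zeta^+_{\sigma_i}-\nu_*)+w(\zeta^-_{\sigma_i}-\nu_*)\Big].$$

Expand the product. A term vanishes if more than $s$ blocks choose $\rho$, because each monomial of $f$ has degree at most $K$ in one of those blocks. A term also vanishes if more than $Ks$ blocks choose a measure of mass zero. Thus $G$ has degree at most $s$ in $t$, and at most $Ks$ in each of $u$ and $w$.

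Each bracket equals
$$(1-t-u-w)\nu_*+t\nu_\sigma+(u-\gamma t)\zeta^+_\sigma+(w+\gamma t)\zeta^-_\sigma.$$
This is a probability measure when $t,u,w\in[\gamma,\frac13]$, so $|G|\le1$ there.

By Bernstein's growth inequality, a polynomial of degree $q$ that is bounded by $1$ on $[\gamma,\frac13]$ is at most $e^{O(q\sqrt r)}$ at complex points within distance $r\le1$ of that interval. Apply this in each variable to $H(\theta)=G(1,\gamma\theta,-\gamma\theta)$. For complex $|\theta|\le2$ it gives
$$|H(\theta)|\le e^{O(s+Ks\sqrt\gamma)}\le2^{C_1s},$$
with an absolute integer $C_1$.

We have $H(1)=\bar f$. By Cauchy's estimate, the coefficient of $\theta^j$ in $H$ is at most $2^{C_1s-j}$ in absolute value. Dropping the orders $j>(C_1+2)s$ therefore changes $H(1)$ by at most $2^{-s-1}$. In each remaining term of the expansion, all but at most $(C_1+3)s$ blocks choose $\nu_*$, which does not depend on the secret. Dividing the truncated sum by $1+2^{-s-1}$ proves the lemma. ∎

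*Proof of Theorem 2.1.* Put $B=8B_0$. Choose an integer $M\ge2$ with $B\le M^{\eta/2}$, and apply Lemma 2.2 with $K=2C_0M$. This fixes $D$.

**Phase 1: a sparse graph.** Let $\alpha=2^{-D}/20$. For every $N$ there is a $D$-regular bipartite multigraph on $N+N$ vertices in which any $u\le\alpha N$ vertices span at most $2u$ edges. Indeed, a union of $D$ random perfect matchings fails with probability at most
$$\sum_{1\le u\le\alpha N}\binom{2N}u2^{Du}(u/N)^{2u}\le\sum_{u\ge1}(2e\,2^D\alpha)^u<1.$$

**Phase 2: one encoding step.** Take a network with $m\ge D$ switches, and let $N=\lceil m/D\rceil$. Assign the switches to distinct edges of the graph, and set $z_e=0$ on spare edges. To encode any $z\in\{0,1\}^m$, split each $z_e$ independently into two uniform shares with XOR equal to $z_e$, one for each endpoint. Each vertex $i$ now holds a secret $\sigma_i\in\{0,1\}^D$, and it draws a string from $\nu_{\sigma_i}$ independently.

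Give each vertex both decoders. Replace the switch on edge $e=\{i,j\}$ by two parallel routes, one for each $b\in\{0,1\}$. Route $b$ passes through position $e$ of the decoder of $i$ for $b$, and then through position $e$ of the decoder of $j$ for $1-b$. The new network has at most $4NB_0D\le Bm$ switches. By Lemma 2.2, encodings of blocked inputs are blocked, and encodings of $n$-open inputs are $n$-open.

Let $f$ be a test of degree $Ks$ in the new switches, with $C_0s\le\alpha m/D$. It restricts to a test of degree $Ks$ in the encoded bits, so Lemma 2.3 applies. Now average over the shares. A function of the secrets of a vertex set $U$ becomes a function of only those $z_e$ with both endpoints in $U$, since a single share is uniform. There are at most $2|U|$ such edges. We conclude:

> (∗) The expectation of $f$ on the encoding of $z$ is uniformly within $2^{-s}$ of a test of degree $2C_0s$ in $z$.

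**Phase 3: iteration.** Put $s_0=\lceil2\log_2n\rceil+2$, $s_j=M^js_0$ and $t=2C_0s_0+1$. Start with $n$ parallel copies of the width-two branching program for the parity of the same $t$ bits. Draw these bits uniformly with parity $b$. The input is blocked for $b=0$ and $n$-open for $b=1$, and tests of degree $2C_0s_0$ have equal expectations in the two cases.

Apply the encoding step $R$ times, where $R$ is the largest integer with $C_0s_R\le\alpha n/D$. Every network along the way has both blocked and $n$-open inputs, so it has at least $n$ switches. Since $2C_0s_{j+1}=Ks_j$, repeated use of (∗) shows that tests of degree $2C_0s_R$ distinguish the final distributions by at most $2\sum_j2^{-s_j}\le n^{-2}$.

This degree is $\Omega_\eta(n)$, which exceeds $n^{1-\eta}$ for large $n$. Since $M^R\le n$, the number of switches is at most $B^R\cdot O(n\log n)\le n^{1+\eta}$. ∎

## 3 Communication Lower Bounds from Nested Networks

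Fix a small $\eta>0$ and a large $n$, and let $\Gamma,m,\mu_0,\mu_1$ be given by Theorem 2.1. These stay fixed while a depth $\ell$ tends to infinity. Constants in this section may depend on $\Gamma$.

By adding wires, we may assume that every node has degree at most three. We may also assume that each switch has its own two endpoints, each incident to one wire. Finally, we arrange that the source has a single, outgoing, wire and the sink has a single, incoming, wire.

Let $\Gamma^1=\Gamma$, and obtain $\Gamma^{\ell+1}$ by replacing each switch of $\Gamma^\ell$ with a copy of $\Gamma$. Likewise let $\mu_b^1=\mu_b$. To sample from $\mu_b^{\ell+1}$, draw $z\sim\mu_b^\ell$ and replace each $z_e$ by an independent draw from $\mu_{z_e}$.

The network $\Gamma^\ell$ has $N=m^\ell$ switches. Alice receives $x\in\{0,1\}^{N\times2}$, and Bob receives $\iota\in\{1,2\}^N$ and $w\in\{0,1\}^N$. Their inputs define $z_e=x_{e,\iota_e}\oplus w_e$.

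**Existing Result 3.1 (Linial and Shraibman, 2009).** Consider a protocol that exchanges $c$ qubits, with or without prior entanglement. Its acceptance probability on inputs $x,y$ can be written as $\langle u(x),v(y)\rangle$, for real vectors of Euclidean norm $2^{O(c)}$.

**Lemma 3.2.** Deciding with probability $2/3$ whether $z$ lies in the support of $\mu_0^\ell$ or of $\mu_1^\ell$ requires $\Omega(n^{(1-2\eta)\ell})$ qubits.

*Proof.* The pair $(\mu_0,\mu_1)$ is $T$-hiding for $T=\lfloor n^{1-\eta}\rfloor$. Let $M=\lfloor T/C_0\rfloor\ge n^{1-2\eta}$. By Lemma 2.3 with $s=M^j$, averaging out the last level takes a test of degree $C_0M^{j+1}$ on $\Gamma^{j+1}$ to within $2^{-M^j}$ of a test of degree $C_0M^j$ on $\Gamma^j$. Since $T^{-2}+2\sum_{j\ge1}2^{-M^j}\le\frac1{10}$, the distributions $\mu_0^\ell$ and $\mu_1^\ell$ are $(q,\frac1{10})$-close for $q=C_0M^\ell$.

The rest is the pattern matrix argument. Let $h(z)$ be the acceptance probability of a $c$-qubit protocol, averaged over the inputs that produce $z$. By duality, the uniform distance from $h$ to polynomials of degree $q$ equals $\sum_z\psi(z)h(z)$ for some $\psi$ with $\|\psi\|_1\le1$ that is orthogonal to them. Write $2^N\psi=\sum_{|S|>q}\psi_S\chi_S$ in parity characters, so that $|\psi_S|\le1$.

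Let $\iota(S)=\{(e,\iota_e):e\in S\}$. A product $u(x)v(\iota,w)$ of scalar functions contributes
$$\mathbb E_\iota\sum_{|S|>q}\psi_S\,\hat u(\iota(S))\,\widehat{v(\iota,\cdot)}(S).$$
A fixed set of size greater than $q$ has the form $\iota(S)$ with probability at most $2^{-q}$. By Cauchy–Schwarz and Parseval, the contribution is at most $2^{-q/2}(\mathbb Eu^2)^{1/2}(\mathbb Ev^2)^{1/2}$. Summing over the coordinates in Result 3.1 bounds the distance by $2^{O(c)-q/2}$.

If this distance were at most $\frac1{20}$, the means of $h$ under $\mu_0^\ell$ and $\mu_1^\ell$ would differ by at most $\frac2{20}+\frac{21}{20}\cdot\frac1{10}<\frac13$. This contradicts correctness, so $c=\Omega(q)$. ∎

Next we give each switch to one party. Replace switch $e$ of $\Gamma^\ell$ by four parallel paths, indexed by $(i,b)\in\{1,2\}\times\{0,1\}$ and normalized as above. Path $(i,b)$ has a switch of Bob's, which is on when $(\iota_e,w_e)=(i,b)$. This is followed by a switch of Alice's, which is on when $x_{e,i}\oplus b=1$. The gadget conducts exactly when $z_e=1$.

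Finally, divide each of these switches into three arcs, with only the middle one switched. Call the resulting network $\mathcal N_\ell$.

**Lemma 3.3.** Let $d\ge3$ and $r=1/(2\lceil m^{1/d}\rceil)$. There is a constant $c\in(0,1)$ such that every $\mathcal N_\ell$ has a straight-line drawing in $[0,1]^d$, after each wire is subdivided a bounded number of times, with the following property. If an arc has midpoint $x$ and half-length $\rho$, then $\rho\ge cr^\ell$, and every node other than its endpoints is at distance at least $(1+c)\rho$ from $x$.

*Proof.* The *poles* of a cube are the centers of its two faces orthogonal to the first axis. Choose $m$ disjoint closed subcubes of side $r$ in the interior of the unit cube. Put the source and sink of $\Gamma$ at the poles of the unit cube, and put the endpoints of each switch at the poles of its own subcube.

Since $d\ge3$ and degrees are at most three, the wires can be drawn as axis-parallel polygonal paths that meet only at common endpoints. They avoid the subcubes and the outer boundary except at poles, where they arrive perpendicular to the face. Subdivide them finely. All angles are at least $90^\circ$, so the closed ball that has a given arc as a diameter contains no other node. This ball meets the subcubes and the outer boundary only at poles that are endpoints of the arc.

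Draw the four-path gadget in the same way. Draw a three-arc switch by trisecting the segment between the poles. Now draw $\mathcal N_\ell$ recursively, placing a scaled copy of the appropriate drawing in each subcube.

Only three drawings are used, so $\rho\ge cr^\ell$. For the same reason, a pole of a cube of side $\lambda$ is at distance at least $\delta\lambda$ from all other nodes, for a constant $\delta>0$. Indeed, any other node belongs to the drawing in that cube or in its parent, or lies in a child cube, in a sibling cube, or outside the interior of the parent.

Fix an arc and rescale its cube to unit size. All nodes outside its own drawing lie in one fixed closed set. This set is the union of the subcubes and the closed exterior, with small open balls around the poles removed. It is disjoint from the closed ball of the arc, so it is at positive distance from that ball. There are finitely many arcs up to rescaling, and we take the smallest margin. ∎

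*Proof of Theorem 1.3.* We define the measures and then treat the two cases.

**Phase 1: the measures.** Give the arcs of a copy of $\Gamma$ at depth $j\in\{0,\dots,\ell-1\}$ capacity $\kappa_e=n^{\ell-j}$. Give all deeper arcs capacity $1$. The total capacity is $Z=O(\ell m^\ell)$. Put $F=n^\ell$.

- For each arc $e$, Alice puts mass $\kappa_e$ at its midpoint. If $e$ is one of her switches and is off, she puts this mass at its tail instead.
- For each arc $e$, Bob puts mass $\kappa_e$ at its tail. If $e$ is one of his switches and is off, he puts this mass at its head instead. He then moves the mass $F$ at the source to the sink.

Dividing by $Z$ gives probability measures $P$ and $Q$. Let $Y$ be the set of nodes, and let $\Phi=\int\operatorname{dist}(x,Y)^p\,dP(x)$. Alice knows $\Phi$. Since $Q$ is supported on $Y$, we have $W_p^p(P,Q)\ge\Phi$.

**Phase 2: $z$ in the support of $\mu_1^\ell$.** A copy of $\Gamma$ at depth $j$ whose bit is $1$ can carry any flow up to $n^{\ell-j}$ within the capacities. This follows by induction from the deepest level, splitting the flow evenly among its $n$ paths. Hence there is a flow $(f_e)$ of value $F$ that avoids all switches that are off.

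From the midpoint of $e$, send $f_e$ to the head and $\kappa_e-f_e$ to the tail. At Bob's off switches send everything to the head, and at Alice's off switches leave the mass in place. Flow conservation shows that this transports $P$ to $Q$. All mass goes to a nearest node, so $W_p^p(P,Q)=\Phi$.

**Phase 3: $z$ in the support of $\mu_0^\ell$.** By induction, the set $U$ of nodes reachable from the source omits the sink. Let $A$ be the set of Alice's atoms all of whose nearest nodes lie in $U$.

Suppose Bob initially puts the mass of arc $e$ in $U$. Then $e$ is not one of his off switches, because the head of such a switch is unreachable. So the tail of $e$ is in $U$. Either $e$ is an off switch of Alice's, or its head is in $U$ as well. In both cases Alice's atom for $e$ is in $A$. Bob also removes mass $F$ from the source, so
$$P(A)-Q(U)\ge F/Z.$$
Every coupling therefore sends mass at least $F/Z$ to nodes that are not nearest. By Lemma 3.3, each unit of this mass pays at least $(c^2r^\ell)^p$ more than its share of $\Phi$.

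For large $n$ we have $1/r\le n^{(1+2\eta)/d}$. Hence, for large $\ell$,
$$W_p^p(P,Q)-\Phi=\Omega\!\left(\frac{n^\ell r^{p\ell}}{\ell m^\ell}\right)\ge n^{-(p/d+3\eta)\ell}.$$

Given $\varepsilon$, take the largest $\ell$ for which the right side is at least $4\varepsilon$. An $\varepsilon$-estimate of $W_p^p$, together with $O(\log(1/\varepsilon))$ bits of $\Phi$, separates the two cases. By Lemma 3.2 the protocol uses $\Omega\big(\varepsilon^{-(1-2\eta)/(p/d+3\eta)}\big)$ qubits. Since $\eta$ was arbitrary, the theorem follows. ∎

## 4 An Adaptive Sketch for Quantum Samplers

In this section $d\ge2$. Let $\mathcal F$ be the set of convex $1$-Lipschitz functions on $[0,1]^d$ that vanish at the origin. We will estimate $\int\phi\,dP$ for all $\phi\in\mathcal F$ at once. The difficulty is that $P$ may concentrate near a crease of $\phi$, where rounding to a fixed grid has a first-order error. We use three known results.

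**Existing Result 4.1 (Bronshtein, 1976).** The class $\mathcal F$ has a $\delta$-cover in the supremum norm of size $2^{O(\delta^{-d/2})}$.

**Existing Result 4.2 (Artstein, Milman and Szarek, 2004).** Let $N(A,A')$ be the number of translates of $A'$ needed to cover $A$, and let $\mathbb B$ be the Euclidean unit ball. There is an absolute constant $C$ such that every symmetric convex body $\mathcal K$, with polar $\mathcal K^\circ$, satisfies $\log N(\mathbb B,Ct\mathcal K^\circ)\le C\log N(\mathcal K,t\mathbb B)$ for all $t>0$.

**Existing Result 4.3 (van Apeldoorn, 2021).** Given a quantum sampler for a distribution on $N$ points, all $N$ probabilities can be estimated within $\delta$, with failure probability $\zeta$, using $\delta^{-1}\operatorname{polylog}(N/(\delta\zeta))$ calls.

Simplices below are relatively open, lie in the cube, and may have any dimension. For a simplex $\Delta$, let $L_\Delta(\phi)$ be the average of $\phi$ over its vertices minus the value at its barycenter. This is linear in $\phi$, and it is nonnegative for convex $\phi$.

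Round $x\in\Delta$ to a random vertex, with its barycentric coordinates as probabilities. The expected increase in $\phi$ lies in $[0,(d+1)L_\Delta(\phi)]$. Indeed, the increase is a nonnegative concave function of $x$. It equals $L_\Delta(\phi)$ at the barycenter, which is a convex combination of $x$ and a point of $\overline\Delta$ with weight at least $1/(d+1)$ on $x$.

**Lemma 4.4.** For each $\phi\in\mathcal F$ and $k\ge1$, the cube can be partitioned into $O(k)$ simplices, each with $L_\Delta(\phi)=O(k^{-2/d})$.

*Proof.* Extend $\phi$ to a convex $1$-Lipschitz function on $\mathbb R^d$, and put $\psi=\phi+\frac12\|\cdot\|^2$. Its Legendre transform $\psi^*$ has a $1$-Lipschitz gradient. Let $h=1/\lceil dk^{1/d}\rceil$ and
$$\psi_h(x)=\max\{\langle x,z\rangle-\psi^*(z):z\in h\mathbb Z^d\cap[-3,3]^d\}.$$
For $x$ in the cube, the unrestricted maximum is attained in $[-1,2]^d$. Rounding the maximizer to the grid gives $0\le\psi(x)-\psi_h(x)\le dh^2/8$. Moreover,
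$$\psi(x)+\psi^*(z)-\langle x,z\rangle\ge\tfrac12(\|z-x\|-1)_+^2,$$
so every maximizing grid point is interior to $[-3,3]^d$. The cells of linearity of $\psi_h$ that meet the cube are therefore bounded.

The complex of cells of linearity is dual to a subdivision of $[-3,3]^d$ with vertices on the grid. Refine that subdivision to a triangulation without new vertices. Each full-dimensional grid simplex has volume at least $h^d/d!$. So the triangulation, the subdivision and the dual complex each have $O(h^{-d})$ maximal chains of faces.

Barycentric subdivision of the bounded cells now gives $O(k)$ simplices. The intersection of each with the cube splits into $O(1)$ simplices. On each of these $\psi_h$ is affine, so $L_\Delta(\phi)\le L_\Delta(\psi)\le dh^2/8$. ∎

The partition above depends on $\phi$. We now remove this dependence.

**Lemma 4.5.** Let $\mu$ be a finitely supported measure of mass at most $1$ on the cube, and let $k\ge1$. There are weights $\lambda_\Delta\ge0$ on $O(k)$ simplices such that $\Lambda=\sum_\Delta\lambda_\Delta\mathbf 1_\Delta$ satisfies $\mu\{\Lambda<\frac12\}\le\frac1{100}$, and
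$$\sum_\Delta\lambda_\Delta\big(\mu(\Delta)+1/k\big)L_\Delta(\phi)=O(k^{-2/d})\quad\text{for all }\phi\in\mathcal F.\tag{2}$$

*Proof.* For each single $\phi$, the partition of Lemma 4.4 with unit weights satisfies the bound in (2). The left side is linear and continuous in $\phi$, and $\mathcal F$ is compact and convex. By the minimax theorem, a finite mixture of such partitions satisfies (2) for all $\phi$. For this mixture $\Lambda=1$, and the numbers $t_\Delta=\lambda_\Delta(\mu(\Delta)+1/k)$ have sum $O(1)$.

It remains to reduce the number $s$ of nonzero weights. Restrict attention to the $s'=\lfloor s/2\rfloor$ of them with the smallest $t_\Delta$, so that $t_\Delta=O(1/s)$. Define the symmetric convex set
$$\mathcal K=\Big\{\big(t_\Delta(L_\Delta(\phi)-L_\Delta(\phi')+\beta)\big)_\Delta:\ \phi,\phi'\in\mathcal F,\ |\beta|\le1\Big\}\subset\mathbb R^{s'},$$
and thicken it slightly if it has empty interior. By Result 4.1 it is covered by $2^{O(\delta^{-d/2})}$ Euclidean balls of radius $O(\delta/\sqrt s)$. Take $\delta$ to be a large constant times $s^{-2/d}$. By Result 4.2, $\{\pm1\}^{s'}$ is covered by $2^{s'/10}$ translates of $O(s^{-2/d})\,\mathcal K^\circ$.

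At least half of all sign vectors $\omega$ satisfy
$$\Big\|\sum_\Delta\omega_\Delta\lambda_\Delta\mathbf 1_\Delta\Big\|_{L^2(\mu)}^2\le2\sum_\Delta\lambda_\Delta^2\mu(\Delta)\le2k\sum_\Delta t_\Delta^2=O(k/s).$$
One translate contains at least $2^{0.9s'-1}$ of these. For large $s$ this exceeds the size of a Hamming ball of radius $s'/5$. So two of them, $\omega$ and $\omega'$, differ in at least $s'/5$ places. Order them so that at least half the nonzero entries of $\chi=(\omega-\omega')/2$ equal $-1$, and replace $\lambda_\Delta$ by $(1+\chi_\Delta)\lambda_\Delta$.

This removes at least $s'/10$ weights. It changes the left side of (2), and the sum of the $t_\Delta$, by $O(s^{-2/d})$. It changes $\Lambda$ by $O(\sqrt{k/s})$ in $L^2(\mu)$.

Repeat while $s>C'k$, for a large constant $C'$. The changes are bounded by geometric series dominated by the last step. Thus the sum of the $t_\Delta$ stays bounded, (2) is preserved, and at the end $\|\Lambda-1\|_{L^2(\mu)}\le\frac1{20}$. Chebyshev's inequality completes the proof. ∎

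For a randomized map $R$, write $e_R(x,\phi)=\phi(x)-\mathbb E\,\phi(R(x))$.

**Lemma 4.6.** Let $k\ge2$, and let $P$ be supported on a known set of $k^{O(1)}$ points of the cube. From $\tilde O(k)$ classical samples, with probability $1-1/k$, one can construct a randomized map $R$ into $O(k)$ points of the cube such that
$$\mathbb E_{x\sim P}|e_R(x,\phi)|=O(k^{-2/d}\log k)\quad\text{for all }\phi\in\mathcal F.$$

*Proof.* We run rounds $u=1,\frac12,\frac14,\dots$ while $u\ge1/k$. At the start of round $u$, the set $U$ on which $R$ is undefined has $P(U)\le u$. Draw $Ck\log k$ fresh samples, and let $\mu$ be their empirical measure restricted to $U$.

Simplices cut out $k^{O(1)}$ subsets of the known point set. Conditions $\Lambda<\frac12$, where $\Lambda$ is a weighted sum of $O(ku)$ simplices, cut out $k^{O(ku)}$ subsets. By Chernoff and union bounds, with $C$ large, the following hold with probability $1-k^{-3}$:

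- $\mu(U)\le3u$;
- $P(U\cap\Delta)\le2\mu(\Delta)+1/k$ for every simplex $\Delta$;
- $P(U\cap\{\Lambda<\frac12\})\le2\mu\{\Lambda<\frac12\}+u/4$ for every such $\Lambda$.

Apply Lemma 4.5 to $\mu/(3u)$ with parameter $ku$. For $x\in U$ with $\Lambda(x)\ge\frac12$, define $R(x)$ by choosing $\Delta\ni x$ with probability $\lambda_\Delta/\Lambda(x)$ and rounding to a vertex. These points contribute at most
$$2(d+1)\sum_\Delta\lambda_\Delta P(U\cap\Delta)L_\Delta(\phi)=O\big(u(ku)^{-2/d}\big)=O(k^{-2/d}).$$
The mass left over is at most $0.06u+u/4\le u/2$.

After the last round, send the remaining mass $O(1/k)$ to the origin. There are $O(\log k)$ rounds and $\sum_uO(ku)=O(k)$ vertices. ∎

**Theorem 4.7.** For $d\ge2$ and $1\le p\le2$, we have $\mathsf Q_{p,d}(\varepsilon)=\tilde O(\varepsilon^{-d/p})$.

*Proof.* First round all samples to a grid of spacing $\varepsilon$, which changes $W_p^p$ by $O(\varepsilon)$. We use a parameter $k\ge\varepsilon^{-d/p}$, so the grid has $k^{O(1)}$ points.

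**Phase 1: sample and sketch.** Apply Lemma 4.6 to $P$, obtaining a map $R_0$ into a set $V_1$ of $O(k)$ points. Given $V_j$, apply the lemma to the uniform measure on $V_j$, with parameter a small constant times $|V_j|$. This measure is known, so no calls are needed and we may take a successful outcome. We obtain $R_j:V_j\to V_{j+1}$ with $|V_{j+1}|\le|V_j|/2$ and
$$\sum_{v\in V_j}|e_{R_j}(v,\phi)|=O(k^{1-2/d}\log k)\quad\text{for all }\phi\in\mathcal F.$$
Once $V_j$ has constant size, let $R_j$ map it to the origin. The same bound holds for this last map.

**Phase 2: estimate the weights.** Let $X_0\sim P$ and $X_{j+1}=R_j(X_j)$. Telescoping gives
$$\int\phi\,dP=\phi(0)+\mathbb E\,e_{R_0}(X_0,\phi)+\sum_{j\ge1}\sum_{v\in V_j}\Pr[X_j=v]\,e_{R_j}(v,\phi).$$
The maps $R_j$ are known, so each $X_j$ has a quantum sampler that calls $U_P$ once. By Result 4.3, $\tilde O(k)$ calls estimate all the probabilities $\Pr[X_j=v]$ with $j\ge1$ within $1/k$.

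Substitute these estimates and drop the $R_0$ term. With high probability this gives a linear functional $\hat I_P$, exact on constants, with
$$\sup_{\phi\in\mathcal F}\Big|\hat I_P(\phi)-\int\phi\,dP\Big|=O(k^{-2/d}\log^2k).$$
Construct $\hat I_Q$ in the same way.

**Phase 3: solve.** Let $\tau=\varepsilon^{1/p}$ and $c_\tau(x,y)=(\|x-y\|^2+\tau^2)^{p/2}$. This cost is within $\varepsilon$ of $\|x-y\|^p$. It is $O(1)$-Lipschitz, and its Hessian in either variable is at most $2\tau^{p-2}I$.

By Kantorovich duality, the transport cost for $c_\tau$ is the maximum of $\int f\,dP+\int g\,dQ$ subject to $f(x)+g(y)\le c_\tau(x,y)$. Taking $c_\tau$-transforms, we may require $\tau^{p-2}\|\cdot\|^2-f$ and $\tau^{p-2}\|\cdot\|^2-g$ to be convex and $O(\tau^{p-2})$-Lipschitz. Each such potential is a constant plus $O(\tau^{p-2})$ times a difference of members of $\mathcal F$.

Output the maximum of $\hat I_P(f)+\hat I_Q(g)$ over these pairs. Its error is $O(\varepsilon+\tau^{p-2}k^{-2/d}\log^2k)$, which is $O(\varepsilon)$ for a suitable $k=\tilde O(\tau^{-d})$. Rescaling $\varepsilon$ by a constant completes the proof. ∎

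## 5 Tight Quantum Bounds for $W_2^2$

**Corollary 5.1.** Let $d\ge3$ and $1\le p\le2$. Suppose each of $P$ and $Q$ is presented by an arbitrary unitary that depends on that measure alone and acts on $\varepsilon^{-o(1)}$ qubits. Then estimating $W_p^p(P,Q)$ within $\varepsilon$, with probability $2/3$, requires $\varepsilon^{-d/p+o(1)}$ calls.

*Proof.* Bob runs the algorithm. For each call to the oracle of $P$, he sends its register to Alice, who applies the unitary and returns it. Now apply Theorem 1.3. ∎

This covers queries for the mass of a box, conditional samples from a box, and superposition lookups in any table of size $\operatorname{poly}(1/\varepsilon)$ computed from one measure. By Markov's inequality it also bounds the CSR of any quantum algorithm with such access, even when sampling and sketching each measure are free.

*Proof of Theorem 1.2.* The upper bounds are Theorem 4.7, with the case $d=1$ embedded in $d=2$.

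For $d\ge3$, round $P$ and $Q$ to a grid of spacing $\varepsilon$. This changes the answer by $O(\varepsilon)$, and the rounded measures have quantum samplers on $O(\log(1/\varepsilon))$ qubits. Corollary 5.1 gives the lower bound.

For $d\le2$, let $Q=\delta_0$ and $P=(1-\theta)\delta_0+\theta\delta_{e_1}$, so that $W_2^2(P,Q)=\theta$. The values $\theta=\frac12\pm2\varepsilon$ admit samplers that differ by $O(\varepsilon)$ in operator norm. After $T$ calls the two states of the algorithm differ by $O(T\varepsilon)$, so $T=\Omega(1/\varepsilon)$. ∎

## 6 Limitations

The lower bounds apply to running time, but Theorem 4.7 counts only calls to the samplers. We do not give an efficient implementation of its classical steps. The $o(1)$ in the lower bound tends to zero slowly, because the constants in Section 2 are very large.

The hard measures are atomic, so the result does not determine the quantum complexity for the Hölder densities bounded away from zero that Jacobs and Phillips study. Lemma 3.3 needs three dimensions, and we do not determine $\mathsf Q_{p,2}$ for $p<2$.
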